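# HIGHER DERIVATIVES, CYCLOTOMIC RELATIONS, AND A TIGHTER PINCER FOR THE MUTUAL CORRELATED AGREEMENT THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We tighten both sides of Chojecki's bounds on the mutual correlated agreement threshold $\delta^*_C(2^{-128})$ for Reed–Solomon codes of length $n\ge2^{15}$, dimension $k$, and rate $\frac12,\frac14,\frac18$ or $\frac1{16}$.

On any evaluation set, in characteristic at least $k$ and for field size $q\ge2^{176}n^3$, the threshold is at least $0.316$, $0.543$, $0.694$, $0.794$ respectively. These radii exceed both the Johnson radius and the first-order curve of Dao, Kominers and Thaler. Under the Proximity Prize cap $q<2^{256}$ they apply to lengths up to $2^{26}$. Slightly smaller radii, still beyond that curve, apply up to $2^{29}$. The proof determines the leading term of the local rank in hidden-derivative interpolation. In the same characteristics, this gives for every order $d$ a closed-form radius below which the error is $O(n^{d+1}/q)$.

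In the other direction, we prove $\delta^*_C(2^{-128})\le\frac12-\frac1{64}+\frac1n$ at rate $\frac12$, for every multiplicative coset with $512\mid n$ and every $q<2^{256}$. This uses relations among cyclotomic numbers.

## 1. Introduction and main result

The grand challenge of the Proximity Prize [PP26, ABF26] is to locate the radius at which the mutual correlated agreement (MCA) error of a Reed–Solomon code crosses $2^{-128}$. The main cases are smooth domains in fields of size $q<2^{256}$.

Chojecki [Cho26, Thm. 1.1] traps this threshold between a safe radius and an unsafe radius. At rate $\rho$ and for $q\ge2^{128}n$, his safe radius is essentially $(1-\rho)/2$, by way of [BCIKS20]. His unsafe radius lies about $1/300$, $3/1000$, $41/20000$, $3/2500$ below capacity at the four challenge rates. We move both.

**Theorem 1.1.** *Let $C=\mathrm{RS}[\mathbb F,D,k]$ have length $n\ge2^{15}$ and rate $\rho\in\{\frac12,\frac14,\frac18,\frac1{16}\}$, where $\mathbb F$ has size $q$ and characteristic $p$.*

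1. *Suppose $p\ge k$, and let $D$ be arbitrary. Under each condition in the first column, $\delta^*_C(2^{-128})$ is at least the value shown.*

| | $\rho=\frac12$ | $\rho=\frac14$ | $\rho=\frac18$ | $\rho=\frac1{16}$ |
|---|---|---|---|---|
| $q\ge2^{168}n^3$ | 0.311 | 0.537 | 0.690 | 0.790 |
| $q\ge2^{176}n^3$ | 0.316 | 0.543 | 0.694 | 0.794 |
| $q\ge2^{182}n^4$ | 0.320 | 0.550 | 0.702 | 0.800 |

2. *Suppose $D$ is a coset of a subgroup of $\mathbb F^\times$, $512\mid n$, and $q<2^{256}$. Then*
$$\delta^*_C(2^{-128})\le1-\rho-g_\rho+\frac1n,\qquad g_{1/2}=\frac1{64},\quad g_{1/4}=g_{1/8}=\frac3{256},\quad g_{1/16}=\frac3{512}.$$

The condition $p\ge k$ holds whenever $D$ lies in the prime field. For $n$ a power of two, the three rows of (1) are compatible with $q<2^{256}$ up to $n=2^{29}$, $2^{26}$ and $2^{18}$. Where the middle row and (2) both apply, they determine the threshold within factors $1.54$, $1.36$, $1.25$, $1.18$. The factor in [Cho26] is two.

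Clause (1) makes the cases $d=2,3$ of the following result numerical. Put $h_d=\sum_{j=1}^d1/j$ and $h'_d=\sum_{j=1}^d1/j^2$, and define
$$\kappa_d(\rho):=\frac{d+2}{d+1}\cdot\frac{h_d^2}{(1-\rho)h_d^2+(3-\rho)h'_d}.$$

**Theorem 1.2** (a safe curve of every order)**.** *Fix $d\ge1$ and $0<\rho<a<1$ with*
$$\frac{a^2}{\rho}+\kappa_d(\rho)(1-a)^2>1.\tag{1}$$
*Every Reed–Solomon code of rate $\rho$ in characteristic $p\ge k$ satisfies $\varepsilon_{\rm mca}(C,1-a)=O_{d,\rho,a}(n^{d+1}/q)$.*

Without its second term, (1) is the Johnson condition. The first coefficients are
$$\kappa_1=\frac3{8-4\rho},\qquad\kappa_2=\frac6{12-7\rho},\qquad\kappa_3=\frac{605}{1072-680\rho}.$$
As $d\to\infty$ we have $\kappa_d\to1/(1-\rho)$, and (1) tends to the condition $(a-\rho)^2>0$. The curves therefore approach capacity.

Three ingredients drive the proofs.

- Toeplitz determinants count the conditions imposed at one interpolation point (Lemmas 4.1 and 4.2). The count is sharp to leading order (Proposition 6.1).
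- A Frobenius descent turns an interpolant of arbitrarily large multiplicity into an equation of small explicit degree (Lemma 4.3). This keeps the constants within the prize parameters.
- A family of more than $2^{131}$ sets of $256$th roots of unity has locator polynomials that agree at both $0$ and $1$ (Lemma 3.2).

On the safe side, error $O(n/q)$ below the Johnson radius is due to [BCHKS25], and Jo [Jo26] went a bounded number of coordinates further. Hidden derivatives were developed by Brakensiek, Chen, Putterman, Zhang and Zheng [BCPZZ26], following a better.codes submission by the user nasqret. Jeronimo [Jer26] used them to obtain MCA up to capacity with error $n^{O(1)}/q$, where the exponent grows quickly as the gap shrinks; see also [HKS26]. Dao, Kominers and Thaler [DKT26] sharpened these bounds. Their first-order curve is the best explicit one we know that is usable with $q<2^{256}$. The limiting radii to compare with Theorem 1.1(1) are as follows, the second row being computed from the case $d=1$ of Theorem 4.5.

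| | $\rho=\frac12$ | $\rho=\frac14$ | $\rho=\frac18$ | $\rho=\frac1{16}$ |
|---|---|---|---|---|
| Johnson radius | 0.2929 | 0.5000 | 0.6464 | 0.7500 |
| first-order curve | 0.3101 | 0.5312 | 0.6809 | 0.7819 |

We take the local vanishing condition and the weighted support from [BCPZZ26, HKS26], and the accounting for the slope degree from [BCHKS25]. Lemma 4.4 is an explicit version of the counting method of [Jer26], which builds on Kopparty's Taylor lifting [Kop15]. The ideal containment in the descent is a standard device in positive characteristic, used for example in [HH02].

On the unsafe side, subsets of a small quotient group were used by Krachun, Kazanin and Haböck [KKH26]; see also [Kam26]. Converting a list into bad slopes by means of a pole comes from [CS25, BCHKS25] and is used in [Cho26]. The case $B=Y$ of Lemma 3.1 combines a pole, a fixed product and a spare fiber. To our knowledge it already occurs in upper-bound submissions to better.codes. It gives the three lower-rate gaps in (2), for which we claim no novelty, and it gives $3/256$ at rate $\frac12$. The new part of (2) is the gap $1/64$.

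## 2. Definitions

The code $C=\mathrm{RS}[\mathbb F,D,k]$ consists of the evaluations of polynomials of degree less than $k$ on an $n$-element set $D\subseteq\mathbb F$. Its rate is $\rho=k/n$.

Fix $f,g\in\mathbb F^D$ and a radius $\delta$. A *witness* for a slope $z\in\mathbb F$ is a pair $(P,S)$ with $\deg P<k$, $S\subseteq D$, $|S|\ge(1-\delta)n$, and $P=f+zg$ on $S$. The witness *fails* if no pair of codewords agrees with $(f,g)$ on $S$. In that case $z$ is a *bad slope* and $(z,P)$ is a *bad pair*.

The error $\varepsilon_{\rm mca}(C,\delta)$ is the maximum over $(f,g)$ of the proportion of bad slopes. It is nondecreasing in $\delta$.

**Definition 2.1.** As in [Cho26], set $\delta^*_C(\varepsilon^*):=\sup\{\delta\in(0,1-\rho):\varepsilon_{\rm mca}(C,\delta)\le\varepsilon^*\}$, where an empty supremum is $0$.

We write $\mu_N$ for the group of $N$th roots of unity. The *locator* $\Lambda_M$ of a finite set $M$ is the monic polynomial whose roots are the elements of $M$, all simple. Hasse derivatives are defined by $P(X+\tau)=\sum_jP^{[j]}(X)\tau^j$. Finally, $x_+=\max(x,0)$.

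## 3. The unsafe side

Throughout this section the hypotheses of Theorem 1.1(2) hold. Rescaling the variable, we may assume $D=\mu_n$.

**Lemma 3.1** (congruent locators give bad slopes)**.** *Let $N\in\{256,512\}$ and $K=\rho N$. Let $B$ be $Y$ or $Y(Y-1)$, and put $e=\deg B$. Suppose $L\ge2^{129}$ subsets of $\mu_N\setminus\{1\}$, each of size $K+e+1$, have locators congruent modulo $B$. Then*
$$\varepsilon_{\rm mca}\Big(C,\ 1-\rho-\frac{e+2}N+\frac1n\Big)>2^{-128}.$$

*Proof.* Fix one of the sets, $M_0$. The $L$ polynomials $v_M=(\Lambda_{M_0}-\Lambda_M)/B$ are distinct and have degree at most $K$. By averaging, for some $\beta\in\mathbb F\setminus\mu_N$ at most $L+L^2K/(q-N)$ ordered pairs satisfy $v_M(\beta)=v_{M'}(\beta)$. By Cauchy–Schwarz, the number $L'$ of distinct values $v_M(\beta)$ satisfies
$$\frac q{L'}\le\frac qL+\frac{Kq}{q-N}<2^{127}+2K<2^{128}.$$

Put $c=n/N$ and $R=(X^c-1)/(X-1)$. For $x\in D$ define
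$$g(x)=-\frac{R(x)}{x^c-\beta},\qquad f(x)=\frac{R(x)\Lambda_{M_0}(x^c)}{B(x^c)(x^c-\beta)}\quad(x^c\ne1),$$
and set $f(x)=0$ when $x^c=1$. The polynomial
$$R(X)\,\frac{v_M(X^c)-v_M(\beta)}{X^c-\beta}$$
has degree at most $c-1+(K-1)c=k-1$. It equals $f+v_M(\beta)g$ wherever $x^c\in M$, and also at the $c-1$ roots of $R$. This gives $k+(e+2)c-1$ agreements.

For any $P$ of degree less than $k$, the polynomial $(X^c-\beta)P+R$ is nonzero and has degree less than $k+c$. Hence $g$ agrees with no codeword on $k+c$ points, and each of these witnesses fails. There are thus at least $L'>2^{-128}q$ bad slopes. □

Fixing $\Lambda_M(0)$ loses only a factor $N$, because this value is a root of unity. Fixing a second value by pigeonhole could lose a factor $q$. At the point $1$, the doubling relation for cyclotomic numbers makes the loss much smaller.

**Lemma 3.2** (cyclotomic trees)**.** *More than $2^{131}$ subsets $M\subseteq\mu_{256}\setminus\{1\}$ of size $131$ share the same pair $(\Lambda_M(0),\Lambda_M(1))$.*

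*Proof.* Put $\nu(\zeta)=(1-\zeta)(1-\zeta^{-1})$. Then
$$\nu(\zeta^{-1})=\nu(\zeta),\qquad\nu(\zeta^2)=\nu(\zeta)\nu(-\zeta),\qquad(1-\zeta)^2=-\zeta\,\nu(\zeta).\tag{2}$$
Form a forest whose nodes are the pairs $\{\zeta,\zeta^{-1}\}$ of order between $16$ and $256$, with the parent obtained by squaring. It consists of four complete binary trees. Each has five levels and contains $62$ roots of unity. By (2), the value of $\nu$ at a node is the product of its values at the leaves below that node.

Call a subset of the $62$ elements of a tree *balanced* if every root-to-leaf path contains exactly five of its elements. The product of $\nu$ over a balanced subset is $\prod_{\rm leaves}\nu^5$, whichever subset is chosen.

Let $Z_h(s)$ count the subsets of an $h$-level tree that have $s$ elements on every such path. Then
$$Z_{h+1}(s)=Z_h(s)^2+2Z_h(s-1)^2+Z_h(s-2)^2.$$
Listing values from $s=0$,
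$$Z_1=(1,2,1),\quad Z_2=(1,6,10,6,1),\quad Z_3=(1,38,173,272,173,38,1).$$
Hence $Z_4(3)=Z_4(5)=135286$ and $Z_4(4)=207826$, so
$$Z_5(5)=2(135286^2+207826^2)>1.2\cdot10^{11}.$$

For $0\le j\le124$, let $n_j$ count the choices of balanced subsets in two given trees with total size $j$. Complements of balanced subsets are balanced, so $n_j=n_{124-j}$. The number of choices in all four trees with total size $124$ is therefore
$$\sum_jn_j^2\ge Z_5(5)^4/125.$$
Adjoin the seven elements of $\mu_8\setminus\{1\}$ to each choice. This gives sets $M$ of size $131$ with a common value of $\prod_{\zeta\in M}\nu(\zeta)$.

By (2), $\Lambda_M(1)^2=\Lambda_M(0)\prod_{\zeta\in M}\nu(\zeta)$. Since $\Lambda_M(0)\in\mu_{256}$, at most $512$ pairs $(\Lambda_M(0),\Lambda_M(1))$ occur. One of them occurs more than $(1.2\cdot10^{11})^4/(125\cdot512)>2^{131}$ times. □

## 4. The safe side

Fix $d\ge1$. The variables $Y_0,\dots,Y_d$ will stand for $P^{[0]},\dots,P^{[d]}$. For $b=(b_0,\dots,b_d)\in\mathbb R_{\ge0}^{d+1}$ put
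$$|b|=\sum_{j=0}^db_j,\qquad w(b)=\sum_{j=1}^djb_j,\qquad\sigma=\sum_{j=1}^db_j,\qquad\alpha_j=\sum_{l=1}^j\frac{(d+1)b_l}{d+1-l}.$$
We call $w(b)$ the *weight* of $Y^b$. Note that $\alpha_0=0$ and that $\sigma$ is the average of $\alpha_0,\dots,\alpha_d$. Define
$$\iota(b):=\frac1{d+1}\sum_{j=0}^d(1-b_0-\alpha_j)_+.$$

Let $\phi:\mathbb F[T,Y_0,\dots,Y_d]\to\mathbb F[T,u_0,\dots,u_d]$ fix $T$ and send $Y_j$ to $u_{j-1}+Tu_j$. Symbols with a negative index are zero. This is the product rule for the Hasse derivatives of $T\,u(T)$. We say that $G$ has *order at least $m$* if $T^m\mid\phi(G)$.

Order the monomials $Y^b$ first by weight. At equal weight, the monomial with the *smaller* value of $\sum j^2b_j$ is the larger. Break remaining ties lexicographically. This order respects multiplication. Leading terms are taken with coefficients in $\mathbb F[T]$.

**Lemma 4.1** (Toeplitz determinants)**.** *For $0\le j\le d$ there is a polynomial $G_j$ of order at least $d+1$, homogeneous of degree $d+1-j$ in $Y$, with leading term $T^jY_j^{d+1-j}$.*

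*Proof.* Put $E_l=\sum_{i=0}^l(-1)^{l-i}T^iY_i$. By telescoping, $\phi(E_l)=T^{l+1}u_l$.

Let $s=d+1-j$, and index rows $r$ and columns $c$ from $0$ to $s-1$. Let $G_j$ be the determinant with entries $T^cE_{j-c}$ in row $0$ and $Y_{j+r-c}$ in each row $r\ge1$. Write $\mathbf u_r=(u_{j+r-c})_c$. Under $\phi$, row $0$ becomes $T^{j+1}\mathbf u_0$ and row $r\ge1$ becomes $\mathbf u_{r-1}+T\mathbf u_r$. Hence
$$\phi(G_j)=T^{d+1}\det(u_{j+r-c}).$$

Every monomial of $G_j$ has weight at most $js$, and the part of weight $js$ is $T^j\det(Y_{j+r-c})$. In the term of a permutation $r\mapsto c(r)$, the squares of the indices sum to $sj^2+\sum_r(r-c(r))^2$. Only the identity minimizes this sum, so the leading term is $T^jY_j^s$. □

Let $\mathcal M_{e,\omega}$ be the free $\mathbb F[T]$-module on the monomials $Y^b$ with $|b|=e$ and $w(b)\le\omega$.

**Lemma 4.2** (local count)**.** *The elements of order at least $m$ in $\mathcal M_{e,\omega}$ have $\mathbb F$-codimension at most $\sum_b\big(m\,\iota(b/m)+(d+1)^2\big)$, where the sum runs over the monomial basis.*

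*Proof.* Fix a basis monomial $Y^b$. Put $\xi_{-1}=0$, and for $0\le j\le d$ put
$$\xi_j=\min(m,b_0+\alpha_j),\qquad e_j=\Big\lfloor\frac{\xi_j-\xi_{j-1}}{d+1}\Big\rfloor.$$
Then $0\le(d+1-j)e_j\le b_j$ and $(d+1)\sum e_j\le m$. The polynomial
$$T^{m-(d+1)\sum e_j}\prod_{j=0}^dG_j^{e_j}\,Y_j^{b_j-(d+1-j)e_j}$$
lies in $\mathcal M_{e,\omega}$ and has order at least $m$. Its leading term is $T^iY^b$, where summation by parts gives
$$i=m-\sum_j(d+1-j)e_j\le m-\frac1{d+1}\sum_{j=0}^d\xi_j+(d+1)^2=m\,\iota(b/m)+(d+1)^2.$$
As $b$ varies, these polynomials form a triangular system. The submodule they generate has codimension equal to the sum of the exponents $i$. □

We now fix the global parameters. Let $\rho<a_0<a<1$ and $W>0$. Let $\mathbb E$ denote the average over the simplex $\{(b_1,\dots,b_d)\in\mathbb R^d_{\ge0}:w(b)\le W\}$, and put
$$\Psi:=\mathbb E\Big[(a_0-\rho\sigma)_+^2-\frac\rho{d+1}\sum_{j=0}^d(1-\alpha_j)_+^2\Big].$$
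Assume $\Psi>0$. Define $t$ and $\lambda$, and choose $H$, by
$$t=\frac{a_0}\rho,\qquad\lambda=\frac{(d+2)(a-\rho)}{a-a_0},\qquad H\ge t,\quad H>\frac{a_0^3}{3\rho\Psi}.\tag{3}$$
Fix words $f,g$ and put $A=\lceil an\rceil$. We say that $(z,P)$ *solves* $R\in\mathbb F[X,Z,Y_0,\dots,Y_d]$ if $R(X,z,P^{[0]},\dots,P^{[d]})=0$.

**Lemma 4.3** (an equation of small degree)**.** *There is a nonzero $R_0\in\mathbb F[X,Z,Y]$ of $Z$-degree at most $\lambda H$, total $Y$-degree at most $\lambda t$, and weight at most $\lambda W$, with the following property. Every $(z,P)$ with $\deg P<k$ and $P=f+zg$ at $A$ or more points solves $R_0$.*

*Proof.* *Interpolation.* For large $m$, consider polynomials $Q$ spanned by the monomials $X^iZ^lY^b$ with
$$i+k|b|<a_0nm,\qquad l+|b|\le Hm,\qquad w(b)\le Wm.$$
For each $x\in D$, require every $Z$-coefficient of
$$Q\big(x+T,\ Z,\ Y_0+f(x)+Zg(x),\ Y_1,\dots,Y_d\big)\tag{4}$$
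to have order at least $m$. The substitution preserves the bounds $|b|<tm$, $l+|b|\le Hm$ and $w(b)\le Wm$. Apply Lemma 4.2 to each part of (4) with fixed degrees in $Z$ and in $Y$. As $m\to\infty$, the number of unknowns minus the number of conditions is at least
$$nm^{d+3}\Big(\int_{b\ge0,\ |b|\le t,\ w(b)\le W}(H-|b|)\big(a_0-\rho|b|-\iota(b)\big)\,db+o(1)\Big).$$
For fixed $(b_1,\dots,b_d)$, the integral over $b_0$ is at least
$$\frac{H(a_0-\rho\sigma)_+^2}{2\rho}-\int_0^tv(a_0-\rho v)\,dv-\frac H{2(d+1)}\sum_{j=0}^d(1-\alpha_j)_+^2.$$
The average of this expression is $H\Psi/(2\rho)-a_0^3/(6\rho^2)$, which is positive by (3). So a nonzero $Q$ exists for every large $m$.

*Multiplicity along a solution.* Let $P=f+zg$ on a set $S$ of size $A$, and let $\tilde g$ of degree less than $A$ interpolate $g$ on $S$. Take new variables $\zeta,U_0,\dots,U_d$. In $Q$, replace $Z$ by $z+\zeta$ and $Y_j$ by the coefficient of $\tau^j$ in
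$$\mathcal P(\tau)=P(X+\tau)+\zeta\tilde g(X+\tau)+\Lambda_S(X+\tau)\sum_{l=0}^dU_l\tau^l.$$
Call the result $\tilde Q$.

For $x\in S$, the polynomial $\mathcal P(\tau)-f(x)-(z+\zeta)g(x)$ is divisible by $X-x+\tau$. Its coefficients in $\tau$ therefore have the form $u_{j-1}+(X-x)u_j$ with $u_j\in\mathbb F[X,\zeta,U]$. The condition on (4) now shows that $\Lambda_S^m$ divides $\tilde Q$.

The part of $\tilde Q$ of degree $e$ in $(\zeta,U)$ has $X$-degree less than $a_0nm+e(A-k)$. It therefore vanishes when $e\le m(A-a_0n)/(A-k)$. In particular, it vanishes when
$$e\le m\,\frac{a-a_0}{a-\rho}=\frac{(d+2)m}\lambda.$$
Put $\theta_{-1}=Z-z$ and $\theta_j=Y_j-P^{[j]}$ for $0\le j\le d$. Our substitution expresses the $\theta_j$ linearly in $(\zeta,U)$, by a triangular matrix with diagonal $1,\Lambda_S,\dots,\Lambda_S$. This matrix is invertible over $\mathbb F(X)$. Hence the expansion of $Q$ in the $d+2$ variables $\theta_j$, with coefficients in $\mathbb F[X]$, has no term of degree at most $(d+2)m/\lambda$.

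*Descent.* Let $\pi$ be a large power of $q$ and take $m=\lceil\lambda\pi\rceil$. Every term of that expansion is divisible by some $\theta_j^\pi$, so $Q=\sum_jF_j\theta_j^\pi$ for some polynomials $F_j$.

Every $F\in\mathbb F[X,Z,Y]$ can be written uniquely as $\sum_{\mathfrak m}\mathfrak m\,F_{\mathfrak m}^\pi$, where $\mathfrak m$ runs over the monomials with all exponents below $\pi$. By uniqueness, $Q_{\mathfrak m}=\sum_j(F_j)_{\mathfrak m}\theta_j$. Thus $(z,P)$ solves every $Q_{\mathfrak m}$, and these polynomials do not depend on $(z,P)$.

Let $R_0$ be a nonzero $Q_{\mathfrak m}$. Its three degrees are integers bounded by $Hm/\pi$, $tm/\pi$ and $Wm/\pi$. Since $m/\pi\to\lambda$, the stated bounds hold once $\pi$ is large. □

Put
$$V=\frac{(d+2)!}{(d!)^2}\,\lambda^2Ht\,(\lambda W+d)^d,\qquad\Gamma=n\max\Big(1,\frac{2\rho(1-\rho)}{a-\rho}\Big).\tag{5}$$

**Lemma 4.4** (counting bad slopes)**.** *Suppose $k>d$, $p\ge k$ and $p>\lambda t$. Then $(f,g)$ has at most $V\Gamma^d(\Gamma+\lambda t+1)$ bad slopes at radius $1-a$.*

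*Proof.* *Degrees.* Work over $\overline{\mathbb F}$, with coordinates $(z,y_0,\dots,y_d)$ on $\mathbb A^{d+2}$. Let $\mathcal R$ be the span of the monomials $z^ly^b$ with $l\le\lambda H$, $b_0\le\lambda t$ and $w(b)\le\lambda W+d$. For a space of functions such as $\mathcal R$, write $\mathcal R^e$ for the span of its $e$-fold products.

These monomials include $1$ and all the coordinates, so they embed $\mathbb A^{d+2}$ in a larger affine space. We measure degrees of varieties in this embedding. By the volume formula for toric degrees [Ful93, §5.3], the whole space has degree at most $(d+2)!$ times the volume of the convex hull of the exponents. This is at most $V$.

We use Bézout's inequality [Ful98] in two forms.

- If $F\in\mathcal R^e$ does not vanish identically on an irreducible variety $\mathcal Y$, then the components of $\mathcal Y\cap\{F=0\}$ have dimension $\dim\mathcal Y-1$ and total degree at most $e\deg\mathcal Y$.
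- Consequently, the components of the common zero set of any subset of $\mathcal R$ have total degree at most $V$.

*Types.* Start from $R_0$ of Lemma 4.3. If $R_i$ involves some $Y_j$, let $r_i$ be the largest such index and put $R_{i+1}=\partial R_i/\partial Y_{r_i}$. This is nonzero because $p>\lambda t$. The process ends at a nonzero $R_\ell\in\mathbb F[X,Z]$ with $\ell\le\lambda t$.

Discard the at most $\lambda H\le V$ slopes with $R_\ell(X,z)=0$. Each remaining bad pair has a *type* $i<\ell$, meaning that it solves $R_0,\dots,R_i$ but not $R_{i+1}$. There are finitely many bad pairs. So we can choose $x_0\in\overline{\mathbb F}$ such that no $R_i(x_0,\cdot)$ is the zero polynomial, and $R_{i+1}(X,z,P^{[0]},\dots,P^{[d]})$ is nonzero at $x_0$ for every $i$ and every bad pair of type $i$.

Fix $i$, and write $r=r_i$ and $\Delta=R_{i+1}(x_0,\cdot)$. To a bad pair of type $i$ attach its *initial point*
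$$\big(z,P^{[0]}(x_0),\dots,P^{[r]}(x_0),0,\dots,0\big)\in\mathbb A^{d+2}.$$
This point has $\Delta\ne0$ and lies in the set $\mathcal Z_i$ defined as follows.

- If $r=d$, then $\mathcal Z_i$ is the zero set of $R_0(x_0,\cdot),\dots,R_i(x_0,\cdot)$.
- If $r<d$, then $\mathcal Z_i$ is the zero set of $R_i(x_0,\cdot),y_{r+1},\dots,y_d$. It has dimension at most $d$.

*Taylor lifting.* Write $P(x_0+T)=\sum c_jT^j$, so that $c_j=y_j$ for $j\le r$ and
$$P^{[j]}(x_0+T)=\sum_{s\ge0}\binom{j+s}jc_{j+s}T^s.$$
For $1\le\nu<k-r$, take the coefficient of $T^\nu$ in the equation $R_i=0$. It expresses $\binom{r+\nu}r\Delta\,c_{r+\nu}$ as a sum of terms
$$F\,c_{j_1+s_1}\cdots c_{j_v+s_v},\qquad j_h\le r,\quad s_h\ge1,\quad\sum_hs_h\le\nu,\quad j_h+s_h<r+\nu.$$
Here $F\in\mathcal R$ has weight at most $\lambda W$ and does not depend on the pair. The binomial coefficient is nonzero because $r+\nu<p$. Each $c_j$ is therefore a fixed rational function of the initial point. In particular, the initial point determines the pair.

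Let $\mathcal F=\Delta^{-1}\mathcal R$. This space contains $1,y_1,\dots,y_d$. We show by induction that $c_{r+\nu}\in\mathcal F^{2\nu-1}$.

- For $\nu=1$, every term is $F$ or $Fy_l$ with $1\le l\le r$, and so lies in $\mathcal R$.
- For $\nu\ge2$, a term with $v\le1$, divided by $\Delta$, lies in $\mathcal F\cdot\mathcal F^{2\nu-3}$.
- For $v\ge2$, each factor $c_{j_h+s_h}$ lies in $\mathcal F^{2s_h-1}$, and $1+\sum_h(2s_h-1)\le2\nu-1$.

Hence, for every $x\in D$,
$$F_x:=\Delta^{2k-1}\Big(\sum_{j<k}c_j(x-x_0)^j-f(x)-zg(x)\Big)\in\mathcal R^{2k}.$$
At an initial point, $F_x$ vanishes exactly when $P(x)=f(x)+zg(x)$.

*Cutting by agreements.* We claim that an irreducible $\mathcal Y\subseteq\mathcal Z_i$ of dimension $s$ contains at most $\Gamma^s\deg\mathcal Y$ initial points of type $i$. This is clear for $s=0$. For $s\ge1$, let $J$ be the set of $x\in D$ for which $F_x$ vanishes on $\mathcal Y$.

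Suppose $|J|\ge k$. Interpolate $f,g$ at $k$ points of $J$ by $P_1,P_2$ of degree less than $k$. Every pair being counted has $P=P_1+zP_2$. Its failing witness contains a point $x$ with $(f(x),g(x))\ne(P_1(x),P_2(x))$, and agreement at such a point determines $z$. So there are at most $n\le\Gamma$ pairs.

Suppose $|J|<k$. Each point being counted lies on at least $A-|J|$ of the $n-|J|$ proper sections $\mathcal Y\cap\{F_x=0\}$. By induction, the number of points is at most
$$\frac{n-|J|}{A-|J|}\,2k\,\Gamma^{s-1}\deg\mathcal Y\le\frac{1-\rho}{a-\rho}\,2k\,\Gamma^{s-1}\deg\mathcal Y\le\Gamma^s\deg\mathcal Y.$$
This proves the claim.

*Summation.* Over all types, the components of dimension at most $d$ contribute at most $\ell V\Gamma^d$. A component of $\mathcal Z_i$ of dimension $d+1$ has $r_i=d$ and is a component of $\{R_0(x_0,\cdot)=0\}$. It contributes only if $R_0,\dots,R_i$ vanish on it and $R_{i+1}$ does not, and this happens for at most one $i$. These components together contribute at most $V\Gamma^{d+1}$. Adding the discarded slopes gives the bound. □

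**Theorem 4.5** (safe certificate)**.** *Let $C=\mathrm{RS}[\mathbb F,D,k]$, $1\le d<k$, $\rho<a_0<a<1$ and $W>0$. Suppose $\Psi>0$, and take $t,\lambda,H,V,\Gamma$ as in (3) and (5). If $p\ge k$ and $p>\lambda t$, then*
$$\varepsilon_{\rm mca}(C,1-a)\le\frac{V\Gamma^d(\Gamma+\lambda t+1)}q.$$

*Proof.* Apply Lemma 4.4 to every pair $(f,g)$. □

**Lemma 4.6** (evaluation of $\Psi$)**.** *For every $d\ge1$,*
$$\Psi\ge a_0^2-\rho+\frac{2\rho(1-a_0)h_d}{d+1}\,W-\frac{\rho\big((1-\rho)h_d^2+(3-\rho)h'_d\big)}{(d+1)(d+2)}\,W^2.\tag{6}$$
*For $d=2$ and $W\le a_0/\rho$,*
$$\Psi=\Big(a_0-\frac{\rho W}2\Big)^2+\frac{\rho^2W^2}{24}-\frac\rho3-\frac{4\rho\big(1-(1-3W/2)_+^3\big)}{27W}.\tag{7}$$

*Proof.* By convexity and $a_0>\rho$,
$$\frac\rho{d+1}\sum_j(\alpha_j-1)_+^2\ge\rho(\sigma-1)_+^2\ge(\rho\sigma-a_0)_+^2.$$
So removing the positive parts from both terms of $\Psi$ cannot increase it. This gives
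$$\Psi\ge a_0^2-\rho+2\rho(1-a_0)\,\mathbb E\sigma+\rho^2\,\mathbb E\sigma^2-\frac\rho{d+1}\sum_j\mathbb E\alpha_j^2.$$

The vector with coordinates $x_l=lb_l/W$ is uniform on the standard simplex. Hence
$$\mathbb Ex_l=\frac1{d+1},\qquad\mathbb E\Big(\sum_l\gamma_lx_l\Big)^2=\frac{2\sum_{l\le l'}\gamma_l\gamma_{l'}}{(d+1)(d+2)}.$$
Put $c=W^2/((d+1)(d+2))$. Then $\mathbb E\sigma=Wh_d/(d+1)$ and $\mathbb E\sigma^2=c(h_d^2+h'_d)$. Also,
$$\frac1{d+1}\sum_j\mathbb E\alpha_j^2=2c\sum_{l\le l'}\Big(\frac1l+\frac1{d+1-l}\Big)\frac1{l'}=c\Big(h_d^2+h'_d+2\sum_{\substack{1\le i,j\le d\\i+j>d}}\frac1{ij}\Big).$$
The last sum equals $h'_d$. Indeed, passing from $d-1$ to $d$ adds $2h_d/d-1/d^2$ and removes $2h_{d-1}/d$, a net change of $1/d^2$. This proves (6).

For $d=2$, the pair $(\alpha_1,\alpha_2)$ is distributed as two independent uniform points of $[0,3W/2]$ put in increasing order. Thus $\sigma=(\alpha_1+\alpha_2)/3$ is at most $W$, with mean $W/2$ and variance $W^2/24$. Integrating $(1-\alpha)_+^2$ over that interval gives (7). □

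*Proof of Theorem 1.2.* Choose $a_0\in(\rho,a)$ that still satisfies (1). The maximum over $W>0$ of the right side of (6) is
$$a_0^2-\rho+\rho\,\kappa_d(\rho)(1-a_0)^2>0.$$
For $k>\max(d,\lambda t)$, apply Theorem 4.5. Otherwise $n$ is bounded in terms of $d,\rho,a$. A set supports a failing witness for at most one slope, because witnesses for two slopes on the same set would explain both $f$ and $g$ there. So in that case there are at most $2^n=O(1)$ bad slopes. □

## 5. Proof of Theorem 1.1

(1) Apply Theorem 4.5 with the parameters below. The bounds on $\Psi$ come from (7) when $d=2$ and from (6) when $d=3$. The remaining columns follow from (3) and (5).

| $d$ | $\rho$ | $a$ | $a_0$ | $W$ | $10^4\Psi\ge$ | $H$ | $\lambda\le$ | $V\le$ | $\Gamma/n\le$ |
|---|---|---|---|---|---|---|---|---|---|
| 2 | 1/2 | .689 | .683 | .45 | 19 | 112 | 126 | $5.1\cdot10^{10}$ | 2.65 |
| 2 | 1/4 | .463 | .456 | .64 | 12 | 106 | 122 | $1.2\cdot10^{11}$ | 1.77 |
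| 2 | 1/8 | .310 | .305 | .8 | 6.2 | 123 | 148 | $5.8\cdot10^{11}$ | 1.19 |
| 2 | 1/16 | .210 | .205 | .9 | 2.9 | 159 | 118 | $5.2\cdot10^{11}$ | 1 |
| 2 | 1/2 | .684 | .6818 | .45 | 5.8 | 365 | 335 | $7.9\cdot10^{12}$ | 2.72 |
| 2 | 1/4 | .457 | .455 | .64 | 4.9 | 257 | 414 | $3.5\cdot10^{13}$ | 1.82 |
| 2 | 1/8 | .306 | .3042 | .8 | 2.1 | 358 | 403 | $9.0\cdot10^{13}$ | 1.21 |
| 2 | 1/16 | .206 | .2045 | .9 | 1.1 | 415 | 383 | $1.5\cdot10^{14}$ | 1 |
| 3 | 1/2 | .680 | .6763 | .58 | 6.8 | 304 | 244 | $2.5\cdot10^{14}$ | 2.78 |
| 3 | 1/4 | .450 | .446 | .8 | 3.7 | 320 | 250 | $1.0\cdot10^{15}$ | 1.88 |
| 3 | 1/8 | .298 | .2953 | .94 | 2.5 | 275 | 321 | $6.4\cdot10^{15}$ | 1.27 |
| 3 | 1/16 | .200 | .1975 | 1 | 1.4 | 294 | 275 | $5.1\cdot10^{15}$ | 1 |

In every row, $\lambda t+1<1300<2^{11}\le k\le p$, so the theorem applies. Since $\Gamma\ge n\ge2^{15}$, the number of bad slopes is at most $1.04\,V\Gamma^{d+1}$. This is less than $2^{40}n^3$ in the first four rows, $2^{48}n^3$ in the next four, and $2^{54}n^4$ in the last four. The corresponding hypothesis on $q$ gives $\varepsilon_{\rm mca}(C,1-a)\le2^{-128}$.

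(2) At rate $\frac12$, apply Lemma 3.1 with $N=256$, $K=128$ and $B=Y(Y-1)$ to the family of Lemma 3.2. The gap is $4/256$.

At the other three rates take $B=Y$ and $(N,K)=(256,64)$, $(256,32)$, $(512,32)$. The value $\Lambda_M(0)$ lies in $\mu_N$, so some congruence class contains at least
$$\frac1N\binom{N-1}{K+2}\ge\frac1{512}\binom{255}{34}>2^{130}$$
sets. The last step uses the standard entropy estimate $\binom{255}{34}\ge2^{255\,\mathrm H_2(2/15)}/\sqrt{510}>2^{139}$. Lemma 3.1 gives the gap $3/N$.

In all four cases, monotonicity of $\varepsilon_{\rm mca}$ yields the stated bound on the threshold. □

## 6. Barriers and what remains

For the supports used here, no sharper local count can move the curves.

**Proposition 6.1** (the local count is sharp)**.** *Fix $d$ and $t$. Uniformly in $e\le tm$ and $\omega$, the codimension in Lemma 4.2 equals $\sum_bm\,\iota(b/m)+O_{d,t}(m^d)$.*

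*Proof.* Consider the elements of order at least $m$ in $\mathcal M_{e,\infty}$ with leading monomial $Y^b$. Their leading coefficients, together with $0$, form an ideal of $\mathbb F[T]$ containing $T^m$. Write this ideal as $(T^{i(b)})$. The monomials of weight at most $\omega$ form an initial segment of the monomial order, so the codimension is $\sum_{w(b)\le\omega}i(b)$.

By the proof of Lemma 4.2, each difference $m\,\iota(b/m)+(d+1)^2-i(b)$ is nonnegative. There are $O(m^d)$ monomials, so it suffices to treat $\omega=\infty$.

In that case the products $E_d^{b_0}Y_1^{b_1}\cdots Y_d^{b_d}$ form a basis. Their images under $\phi$, divided by $T^{(d+1)b_0}$, reduce to distinct monomials modulo $T$. The codimension is therefore $\sum_b(m-(d+1)b_0)_+$.

The linear map $b\mapsto\big((b_0+\alpha_j)/(d+1)\big)_{j=0}^d$ sends the simplex $\{b\ge0:|b|=e\}$ bijectively onto its part with nondecreasing coordinates. It follows that $m\,\iota(b/m)$ and $(m-(d+1)b_0)_+$ have the same average over the simplex. Both functions are $O_d(1)$-Lipschitz and bounded by $m$, so their lattice sums differ by $O(m^d)$. □

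The exact threshold remains open, and our results leave two specific cases unimproved.

**Problem 6.2** (long codes)**.** Theorem 1.1(1) says nothing when $n\ge2^{30}$ and $q<2^{256}$. Can the radii of order two be reached with $O(n^2)$ bad slopes and a moderate constant? The prime-field examples of [AGG26] show that list sizes below capacity admit no fixed polynomial exponent, so an answer may have to use the particular radius or the smoothness of the domain.

**Problem 6.3** (lower rates)**.** At rates $\frac14,\frac18,\frac1{16}$, can the gaps $3/256$, $3/256$, $3/512$ be increased for all smooth domains with $n\ge2^{15}$ and $q<2^{256}$?
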